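# A Short and Elementary Regret Proof for Self-Play RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play methods for Reinforcement Learning from Human Feedback (RLHF) learn an equilibrium of a two-player game from preference data. The main theorem of *Provably Efficient and Practical Self-Play for Better LLM Alignment* bounds the regret of one such method in terms of a two-player generalized eluder coefficient. Its proof uses a four-term decomposition and a likelihood concentration bound, which in turn rests on a time-uniform martingale inequality. We give a self-contained proof that needs none of these. On every sample path, the regret is controlled by the logarithm of one random variable whose mean is at most the size of the hypothesis class. A single application of Markov's inequality finishes the argument. The algorithm, assumptions, tuning and constants are unchanged, and the success probability improves from $1-2\delta$ to $1-\delta$.

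## 1 Introduction

RLHF aligns a language model using comparisons between its responses. In self-play, two policies generate the responses, and the aim is to approach a Nash equilibrium of the resulting game. The paper *Provably Efficient and Practical Self-Play for Better LLM Alignment*, which we call the TANPO paper after its practical algorithm, lets each player explore by biasing a maximum likelihood estimate in its own favor. Its Theorem 1 gives a sublinear regret bound for this framework by adapting the analysis of Liu et al. (2023).

Two features make that analysis longer than necessary. *First*, it splits the regret into four sums and estimates each separately. *Second*, it constructs an event on which the likelihood of every hypothesis is controlled in every episode, using a maximal inequality for martingales. The obvious elementary substitute, Markov's inequality in each episode followed by a union bound, proves a weaker theorem: it replaces $\log(|\mathcal R|/\delta)$ by $\log(T|\mathcal R|/\delta)$, where $\mathcal R$ is the hypothesis class and $T$ is the number of episodes.

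This leads to our question: *Is Markov's inequality enough to prove the full regret bound?*

We show that it is. Regret is a sum over episodes, so only the average of the estimation errors matters, and there is no need to control their maximum. We take this average before making any probability estimate.

**Contributions.**

1. We prove Theorem 1 of the TANPO paper at full strength, using only conditional expectation, concavity of the logarithm and Markov's inequality. The whole proof is in Appendix B.1 and invokes no auxiliary lemma.
2. The same argument bounds an exponential moment of the regret, and hence its expectation.

**Related Works.** Appendix A compares the proof with earlier ones and credits its ingredients.

## 2 Preliminaries

We use the general reward model from Appendix B of the TANPO paper.

**Preference Model.** A comparison $\xi=(x,a^1,a^2)$ consists of a prompt and two responses. Under a reward function $R:\mathcal X\times\mathcal A\times\mathcal A\to\mathbb R$, its label $y\in\{0,1\}$ has law
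$$
\mathbb P_R(1|\xi)=\sigma(R(\xi)),\qquad \mathbb P_R(0|\xi)=\sigma(-R(\xi)),\qquad \sigma(z)=\frac1{1+e^{-z}}.
$$
The labels are generated by an unknown $R^*$, and the learner is given a class $\mathcal R$ of candidates. The Bradley–Terry model in the main text of that paper is the case $R(x,a^1,a^2)=r(x,a^1)-r(x,a^2)$.

**Two-Agent Zero-Sum Games.** Fix a prompt distribution $d_0$, a policy class $\Pi$, a reference policy $\pi_{\rm ref}$ and $\alpha>0$. We write $\xi\sim(d_0,\pi,\mu)$ when $x\sim d_0$, $a^1\sim\pi(\cdot|x)$ and $a^2\sim\mu(\cdot|x)$. The payoff to the max-player $\pi$ against the min-player $\mu$ is
$$
V_R(\pi,\mu)=\mathbb E_{\xi\sim(d_0,\pi,\mu)}\Big[R(\xi)-\alpha D_{\rm KL}\big(\pi(\cdot|x)\|\pi_{\rm ref}(\cdot|x)\big)+\alpha D_{\rm KL}\big(\mu(\cdot|x)\|\pi_{\rm ref}(\cdot|x)\big)\Big].
$$
The best-response value and the equilibrium value are
$$
V_R(\pi,\dagger)=\min_{\mu\in\Pi}V_R(\pi,\mu),\qquad V_R=\max_{\pi\in\Pi}V_R(\pi,\dagger).
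$$
As in the original setting, these are attained, by policies denoted $\mu_{R,\pi}$ and $\pi_R$ respectively. All ties are broken by a fixed rule.

**Performance Metric.** If the max-player uses $\pi^1,\dots,\pi^T$, its regret is
$$
\mathrm{Regret}(T)=\sum_{t=1}^T\big[V_{R^*}-V_{R^*}(\pi^t,\dagger)\big].
$$

## 3 Theoretical Algorithm Framework

We recall Algorithm 3 of the TANPO paper, which is the formal version of the framework in its Section 3.2. It uses a parameter $\eta>0$ and the loss
$$
\mathcal L_{t-1}(R)=-\sum_{s<t}\log\mathbb P_R(y_s|\xi_s).
$$
Each episode $t=1,\dots,T$ has three stages.

**Max-player.** Choose
$$
R_1^t\in\arg\max_{R\in\mathcal R}\big\{V_R-\eta\mathcal L_{t-1}(R)\big\},\qquad \pi^t=\pi_{R_1^t}.\tag{1}
$$

**Min-player.** Choose
$$
R_2^t\in\arg\min_{R\in\mathcal R}\big\{V_R(\pi^t,\dagger)+\eta\mathcal L_{t-1}(R)\big\},\qquad \mu^t=\mu_{R_2^t,\pi^t}.\tag{2}
$$

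**Feedback.** Draw $\xi_t\sim(d_0,\pi^t,\mu^t)$ and observe $y_t\sim\mathbb P_{R^*}(\cdot|\xi_t)$.

The proof also applies when each episode collects a batch of comparisons (Appendix B.3).

## 4 Theoretical Analysis

We work under the two assumptions of the original theorem.

**Assumption 1** (Realizability). *The class $\mathcal R$ is finite, consists of bounded functions and contains $R^*$.*

The second assumption measures estimation error by the squared Hellinger distance
$$
\ell(R;\xi)=\frac12\sum_{y\in\{0,1\}}\Big(\sqrt{\mathbb P_R(y|\xi)}-\sqrt{\mathbb P_{R^*}(y|\xi)}\Big)^2
=1-\sum_{y\in\{0,1\}}\sqrt{\mathbb P_R(y|\xi)\,\mathbb P_{R^*}(y|\xi)}.\tag{3}
$$
Given policies $(\pi^s,\mu^s)$, we abbreviate
$$
h_s(R)=\mathbb E_{\xi\sim(d_0,\pi^s,\mu^s)}[\ell(R;\xi)].
$$
This expectation is over a fresh comparison, with $R$ and the policies held fixed.

**Assumption 2** (Low Two-Player Generalized Eluder Coefficient). *For each $\epsilon>0$ there is a finite $d(\epsilon)\ge0$ with the following property. For every sequence $\{(R_1^t,R_2^t)\}_{t=1}^T$ in $\mathcal R\times\mathcal R$, with $\pi^t=\pi_{R_1^t}$ and $\mu^t=\mu_{R_2^t,\pi^t}$, and every $\zeta>0$,*
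$$
\begin{aligned}
\sum_{t=1}^T\big[V_{R_1^t}-V_{R^*}(\pi^t,\mu^t)\big]&\le\frac\zeta2\sum_{t=1}^T\sum_{s<t}h_s(R_1^t)+\frac{d(\epsilon)}{2\zeta}+\sqrt{d(\epsilon)T}+\epsilon T,\\
\sum_{t=1}^T\big[V_{R^*}(\pi^t,\mu^t)-V_{R_2^t}(\pi^t,\dagger)\big]&\le\frac\zeta2\sum_{t=1}^T\sum_{s<t}h_s(R_2^t)+\frac{d(\epsilon)}{2\zeta}+\sqrt{d(\epsilon)T}+\epsilon T.
\end{aligned}
$$
*The least such $d(\epsilon)$ is denoted $d_{\rm TGEC}(\epsilon)$.*

From now on, write
$$
d=d_{\rm TGEC}(1/\sqrt T),\qquad C_\eta=\frac d{4\eta}+2\sqrt{dT}+2\sqrt T.
$$

**Theorem 1** (Online Regret of Two-Agent Nash RLHF). *Suppose Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and run the algorithm of Section 3 with*
$$
\eta=\frac14\sqrt{\frac{d}{T\log(|\mathcal R|/\delta)}}.
$$
*Then, with probability at least $1-\delta$,*
$$
\mathrm{Regret}(T)\le2\Big(\sqrt{d\log(|\mathcal R|/\delta)}+\sqrt d+1\Big)\sqrt T.
$$

This is the original statement with $1-\delta$ in place of $1-2\delta$. The proof exhibits a positive random variable $M$ such that
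$$
\mathbb E[M]\le|\mathcal R|\qquad\text{and}\qquad\mathrm{Regret}(T)\le C_\eta+4\eta T\log M\quad\text{on every sample path.}
$$
These two facts also give the following.

**Corollary 1** (Exponential Moment and Expected Regret). *Under Assumptions 1 and 2, for every $\eta>0$,*
$$
\mathbb E\exp\Big(\frac{\mathrm{Regret}(T)-C_\eta}{4\eta T}\Big)\le|\mathcal R|,\qquad
\mathbb E[\mathrm{Regret}(T)]\le C_\eta+4\eta T\log|\mathcal R|.
$$

## 5 Conclusion

The regret bound for two-agent Nash RLHF follows from one expectation and one pathwise inequality. Averaging over episodes before applying Markov's inequality removes the need for time-uniform concentration at no cost in the constants. Our argument concerns the main theorem. The TANPO paper's estimate of $d_{\rm TGEC}$ for linear rewards and its reduction to practical training objectives are separate results, which we neither use nor reprove.

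## A Related Works

### A.1 Regret Analyses of Value-Biased Estimation

Biasing a likelihood toward models of high value goes back to Kumar & Becker (1982), and the generalized eluder coefficient is due to Zhong et al. (2022). Liu et al. (2023) combine these ideas in Maximize to Explore and extend them to zero-sum Markov games. Related objectives are studied for RLHF by Cen et al. (2024) and Xie et al. (2024), and for games by Yang et al. (2025).

The closest proofs to ours are that of Liu et al. (2023) and its adaptation in the TANPO paper. We keep their comparison of the selected hypotheses with $R^*$, their use of the square-root likelihood ratio and their way of matching $\zeta$ to $\eta$. We remove the concentration step (Proposition 2 of the TANPO paper), together with the time-uniform martingale inequality behind it (its Lemma B.3, quoted from Zhang, 2023, Theorem 13.2). A sum over $\mathcal R$ takes the place of the union bound over hypotheses, and the two players are treated together. We have not found this argument for value-biased estimation in earlier work.

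Wu et al. (2025) and Nan et al. (2026) exploit KL regularization to obtain logarithmic regret. Their results concern other algorithms and complexity measures.

### A.2 Exponential Moments and Averaging

Controlling Hellinger error through the mean of a square-root likelihood ratio is classical; see Zhang (2006). Agarwal & Zhang (2022) and Zhong et al. (2022) use such exponential moments to bound the expected regret of posterior sampling. These analyses are close to ours in spirit, while Theorem 1 is a high-probability bound for the optimizers in (1) and (2).

Applying convexity across time and then Markov's inequality is also a known device, used in stochastic approximation by Nemirovski et al. (2009). In the terminology of Vovk & Wang (2021), our $M/|\mathcal R|$ is an average of dependent e-values. Our contribution is the observation that this one average controls the regret with exactly the constants of Theorem 1.

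## B Proofs

### B.1 Proof of Theorem 1

*Proof.* Let $\eta>0$ be arbitrary for now. Define
$$
W_t(R)=\prod_{s<t}\left(e^{h_s(R)}\sqrt{\frac{\mathbb P_R(y_s|\xi_s)}{\mathbb P_{R^*}(y_s|\xi_s)}}\right),
\qquad
M=\frac1T\sum_{t=1}^T\sum_{R\in\mathcal R}W_t(R).
$$

**To bound the mean of $M$.** Fix $R\in\mathcal R$. The data before episode $s$ determine $\pi^s$, $\mu^s$ and $h_s(R)$. Given those data, the $s$-th factor has mean $e^{h_s(R)}(1-h_s(R))\le1$, by (3). Conditioning successively gives $\mathbb E[W_t(R)]\le1$, and so
$$
\mathbb E[M]\le|\mathcal R|.\tag{4}
$$

**To bound the regret by $M$.** Since $R^*$ is a candidate in both (1) and (2),
$$
\begin{aligned}
V_{R^*}&\le V_{R_1^t}+\eta\big[\mathcal L_{t-1}(R^*)-\mathcal L_{t-1}(R_1^t)\big],\\
-V_{R^*}(\pi^t,\dagger)&\le-V_{R_2^t}(\pi^t,\dagger)+\eta\big[\mathcal L_{t-1}(R^*)-\mathcal L_{t-1}(R_2^t)\big].
\end{aligned}\tag{5}
$$
Add the two inequalities of Assumption 2 with $\zeta=4\eta$ and $\epsilon=1/\sqrt T$. The terms $V_{R^*}(\pi^t,\mu^t)$ cancel, leaving
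$$
\sum_{t=1}^T\big[V_{R_1^t}-V_{R_2^t}(\pi^t,\dagger)\big]\le C_\eta+2\eta\sum_{t=1}^T\sum_{i=1}^2\sum_{s<t}h_s(R_i^t).\tag{6}
$$
By definition, $\mathcal L_{t-1}(R^*)-\mathcal L_{t-1}(R)+2\sum_{s<t}h_s(R)=2\log W_t(R)$. Summing both lines of (5) over $t$ and using (6) therefore gives, on every sample path,
$$
\begin{aligned}
\mathrm{Regret}(T)&\le C_\eta+2\eta\sum_{t=1}^T\sum_{i=1}^2\log W_t(R_i^t)\\
&\le C_\eta+4\eta\sum_{t=1}^T\log\sum_{R\in\mathcal R}W_t(R)\\
&\le C_\eta+4\eta T\log M.
\end{aligned}\tag{7}
$$
The second inequality bounds one positive term by the sum containing it. The third is concavity of the logarithm.

**To conclude.** By (4) and Markov's inequality, $M\le|\mathcal R|/\delta$ with probability at least $1-\delta$. On this event, (7) gives
$$
\mathrm{Regret}(T)\le\frac d{4\eta}+4\eta T\log(|\mathcal R|/\delta)+2\sqrt{dT}+2\sqrt T.
$$
For the stated $\eta$, each of the first two terms equals $\sqrt{dT\log(|\mathcal R|/\delta)}$. $\square$

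### B.2 Proof of Corollary 1

*Proof.* By (7), $\exp\big((\mathrm{Regret}(T)-C_\eta)/(4\eta T)\big)\le M$, so (4) gives the first claim. The second follows from (7) and $\mathbb E[\log M]\le\log\mathbb E[M]\le\log|\mathcal R|$. $\square$

### B.3 Remarks on the Setting

**Batches.** Suppose episode $s$ collects $N$ conditionally independent comparisons from $(d_0,\pi^s,\mu^s)$ and adds either the sum or the mean of their negative log-likelihoods to the loss. Let $\rho_1,\dots,\rho_N$ be their square-root likelihood ratios, each of conditional mean $1-h_s(R)$. In the definition of $W_t(R)$, replace the square root by $\prod_j\rho_j$ for the sum, or by $\prod_j\rho_j^{1/N}$ for the mean. The former has conditional mean $(1-h_s(R))^N\le1-h_s(R)$, and the latter is at most $\frac1N\sum_j\rho_j$. Thus (4) holds in both cases, and the rest of the proof is unchanged.

**The case $d=0$.** The algorithm requires $\eta>0$, so the tuning in Theorem 1 presupposes $d>0$. If one allows $d=\eta=0$, then (5) and Assumption 2 with $\zeta\downarrow0$ give $\mathrm{Regret}(T)\le2\sqrt T$ on every sample path, which is again the stated bound.
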